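\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{{\mathscr R}}
\newcommand{\N}{{\mathscr N}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\ve}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\qquad$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE How to tell which systems of non-strict linear matrix inequalities are solvable in closed form}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We consider systems of inequalities
$$
C+\sum\pm A^*XA+\sum(A^*YB+B^*Y^*A)\succcurlyeq0
$$
in Hermitian unknowns $X$ and general unknowns $Y$, whose coefficients are unrelated complex matrices of arbitrary sizes. The way in which the unknowns occur defines a graph. We prove that solvability is decided by the ranks and inertias of finitely many formulas, built from the coefficients by ordinary matrix operations and Moore--Penrose inverses in the same way for all sizes, if and only if this graph is a disjoint union of Dynkin diagrams. In that case we give the solvability conditions and a solution in closed form. Otherwise no such criterion exists, even if square roots and spectral projectors are allowed.

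\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\C^{m\times n}$ is the set of complex $m\times n$ matrices, and $\C^m_{\rm H}$ is the set of Hermitian matrices of order $m$;
\item[] $A^*$, $A^\dag$, $r(A)$, $\R(A)$ and $\N(A)$ are the conjugate transpose, Moore--Penrose inverse, rank, range and null space of $A$;
\item[] $P_{\cal V}$ is the orthogonal projector onto a subspace ${\cal V}$;
\item[] the inertia of a Hermitian matrix is the pair formed by the numbers of its positive and of its negative eigenvalues;
\item[] $A\succcurlyeq0$ and $A\succ0$ express positive semi-definiteness and positive definiteness, and ``$A\succ0$ on ${\cal V}$'' means that $x^*Ax>0$ for all nonzero $x\in{\cal V}$.
\end{enumerate}

For some linear matrix inequalities (LMIs) in the L\"owner partial ordering, solvability is expressed by a few ranks and inertias, and solutions are expressed by generalized inverses. Tian \cite{Ti} developed such results for $AXB\succcurlyeq C$, $AXA^*\succcurlyeq B$ and $AX+(AX)^*\succcurlyeq B$. He then asked for analytical solutions of further LMIs, including $AXB+(AXB)^*\succcurlyeq C$ and simultaneous inequalities for $AXA^*$ and $CXC^*$. Results of this kind treat one shape of inequality at a time, and they leave open how far the method reaches.

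\medskip
\noindent{\bf Problem.} Determine all systems of non-strict LMIs that can be solved in closed form.
\medskip

We solve this problem for the finite systems
\begin{equation}\label{sys}
\Phi_i=C_i+\sum_{i(t)=i}\ve_tA_t^*X_{j(t)}A_t+\sum_{i(s)=i}\big(A_s^*Y_{k(s)}B_s+B_s^*Y_{k(s)}^*A_s\big)\succcurlyeq0,\quad i=1,\dots,m,
\end{equation}
where the $X_j$ are Hermitian unknowns, the $Y_k$ are general unknowns, and $\ve_t=\pm1$. The {\it type} of (\ref{sys}) is its list of terms, together with the inequality, the unknown and the sign of each term. Within a type, the sizes and the coefficients $C_i=C_i^*$, $A_t$, $A_s$, $B_s$ are arbitrary.

A {\it closed formula} is a fixed finite expression, the same for all sizes, obtained from the coefficients and from identity and zero matrices by sums, products, constant scalar multiples, conjugate transposes, block matrices and Moore--Penrose inverses. An {\it extended formula} may also apply to a Hermitian subformula any fixed function $\varphi:{\mathbb R}\to\C$ that is analytic on ${\mathbb R}\setminus\{0\}$. This allows square roots, absolute values and projectors onto positive spectral subspaces. Traces, and Kronecker products of two coefficients, are not among the operations.

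The {\it graph} $\Gamma$ of a type has one vertex for each inequality and two extra vertices $k',k''$ for each general unknown $Y_k$. Its edges are the following; loops and multiple edges are kept.
\begin{enumerate}
\item[--] Each pair of terms $t,t'$ having the same Hermitian unknown and opposite signs gives an edge between $i(t)$ and $i(t')$.
\item[--] Each term $s$ of $Y_k$ gives two edges, joining $i(s)$ to $k'$ and to $k''$.
\end{enumerate}

\begin{theorem}\label{main}
For every type, the following statements are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $\Gamma$ is a disjoint union of Dynkin diagrams ${\sf A}_n$, ${\sf D}_n$, ${\sf E}_6$, ${\sf E}_7$, ${\sf E}_8$.
\item[{\rm(b)}] There are closed formulas that give a solution of {\rm(\ref{sys})} whenever a solution exists.
\item[{\rm(c)}] Solvability of {\rm(\ref{sys})} is determined by the sizes and by the inertias of finitely many Hermitian closed formulas.
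\item[{\rm(d)}] Statement {\rm(c)} holds with extended formulas in place of closed formulas.
\end{enumerate}
\end{theorem}

Ranks, range inclusions and matrix equalities are covered by (c), since $r(A)$ is read from the inertia of $AA^*$. Drawing the graphs gives the following cases.

\begin{corollary}\label{ex}
In the sense of Theorem {\rm\ref{main}}, the following hold.
\begin{enumerate}
\item[{\rm(a)}] A system of $p\geq1$ lower bounds $A_i^*XA_i\succcurlyeq C_i$ and $q\geq1$ upper bounds $B_l^*XB_l\preccurlyeq D_l$ is solvable in closed form if and only if $\min\{p,q\}=1$ and $\max\{p,q\}\leq3$.
\item[{\rm(b)}] $C+\sum_{k=1}^q(A_k^*Y_kB_k+B_k^*Y_k^*A_k)\succcurlyeq0$ is solvable in closed form if and only if $q\leq1$.
\item[{\rm(c)}] The chain $C_i+A_i^*X_iA_i-B_i^*X_{i+1}B_i\succcurlyeq0$, $i=1,\dots,m$, is solvable in closed form for each $m$. The single inequality $C+A^*XA-B^*XB\succcurlyeq0$ is not.
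\item[{\rm(d)}] Three such chains with $a,b,c\geq1$ inequalities, whose first unknowns each occur once, with negative sign, in one further common inequality, are solvable in closed form if and only if $\frac1{a+1}+\frac1{b+1}+\frac1{c+1}>1$.
\end{enumerate}
\end{corollary}

Non-strictness matters here. With $p=1$, the strict version of (a) has a closed-form solution for every $q$; see Lemma \ref{one}.

The closest earlier results concern particular graphs. The inequality $AXA^*\succcurlyeq B$ of \cite{Ti} has graph ${\sf A}_1$, and $AX+(AX)^*\succcurlyeq B$ is a special case of ${\sf A}_3$. The inequality $AXB+(AXB)^*\succcurlyeq C$, with graph ${\sf A}_3$, was studied in \cite{TR}. Its strict version is the subject of the projection lemma \cite{GA,IS}, and a non-strict projection lemma was proved by Meijer et al.\ \cite{MH}. Scherer \cite{Sc} gave an algebraic test for the non-strict Lyapunov inequality, which is a special case of a loop.

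Our reduction to linear equations is one step of facial reduction \cite{BW}; one step is also known to suffice for chordal completion problems \cite{DPW}. Dynkin diagrams enter through the theory of quiver representations begun by Gabriel \cite{Ga}. On the negative side, it is known that projections of dimension-free semialgebraic sets need not be semialgebraic in several senses \cite{HM,DNT}. We have to exclude a class of descriptions that contains discontinuous operations and arbitrary inertia conditions. For this we use noncommutative power series, as in \cite{KV}, and the divisibility of generic ranks that is used in \cite{IQS}.

Section 2 collects the tools. Section 3 reduces systems on suitable forests to linear equations, and Section 4 solves these equations in the Dynkin case. Section 5 shows that formulas cannot detect common eigenvalues of two Hermitian matrices. Section 6 uses this to finish the proof of Theorem \ref{main}. Section 7 states what remains open.

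\section{Preliminaries}

Call a subspace {\it explicit} if its orthogonal projector is a closed formula, and call a linear map explicit if its matrix is one. Because $P_{\R(A)}=AA^\dag$ and $P_{\N(A)}=I-A^\dag A$, the explicit subspaces are closed under sums, intersections, orthogonal complements, and images and preimages under explicit maps. We identify a matrix having a fixed number of columns with the stack of its columns. If $A$ is a closed formula and $M$ is a fixed numerical matrix, then $V\mapsto AVM$ is explicit: its matrix has scalar multiples of $A$ as blocks.

The matrix $\Sigma$ below is the Schur complement used in \cite[Theorem 4.1]{Ti}.

\begin{lemma}\label{schur}
Let $A\in\C^{p\times n}$ and $T\in\C^n_{\rm H}$, with $T\succ0$ on $\N(A)$. Put $P=P_{\N(A)}$ and
$$
\Sigma=(A^\dag)^*\big[\,T-TP(PTP)^\dag PT\,\big]A^\dag.
$$
Then the following hold.
\begin{enumerate}
\item[{\rm(a)}] $T-A^*\Sigma A$ is positive semi-definite, and it is positive definite on $\N(A)$. Moreover, $u^*\Sigma u=\min\{x^*Tx:Ax=u\}$ for $u\in\R(A)$.
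\item[{\rm(b)}] $T+A^*(I+\Sigma^2)A\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix in brackets annihilates $\N(A)$, so it equals $A^*\Sigma A$. Thus $T-A^*\Sigma A=TP(PTP)^\dag PT\succcurlyeq0$. This form agrees with $T$ on $\N(A)$, and it vanishes at $x-P(PTP)^\dag PTx$ for every $x$. This proves (a). Part (b) follows since $I+\Sigma+\Sigma^2\succ0$.
\end{proof}

\begin{lemma}\label{one}
Let $q\geq1$, and let $T_0,\dots,T_q$ be Hermitian. Suppose that, for $c=1,\dots,q$,
$$
x^*T_0x+y^*T_cy>0\quad\mbox{whenever }A_0x=A_cy\mbox{ and }(x,y)\neq0.
$$
Then a closed formula gives a Hermitian $X$ with $T_0+A_0^*XA_0\succ0$ and $T_c-A_c^*XA_c\succ0$ for all $c\geq1$.
\end{lemma}

\begin{proof}
Taking $y=0$ shows that $T_0\succ0$ on $\N(A_0)$. Form $\Sigma$ from $(T_0,A_0)$, and put $E=I-A_0A_0^\dag$. By Lemma \ref{schur}(a), $T_c+A_c^*\Sigma A_c\succ0$ on $\N(EA_c)$. Apply Lemma \ref{schur}(b) for each $c$ and add the resulting matrices. This gives a closed formula $R=ERE\succcurlyeq0$ such that every $T_c'=T_c+A_c^*(\Sigma+R)A_c$ is positive definite. Put
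$$
\Delta=\Big(I+\sum_{c\geq1}A_c(T_c')^{-1}A_c^*\Big)^{-1},\qquad X=\Delta-\Sigma-R.
$$
Then $T_0+A_0^*XA_0=(T_0-A_0^*\Sigma A_0)+A_0^*\Delta A_0\succ0$. Also $\Delta^{-1}\succ A_c(T_c')^{-1}A_c^*$, so that $T_c-A_c^*XA_c=T_c'-A_c^*\Delta A_c\succ0$.
\end{proof}

Both lemmas apply to inequalities that are required only on explicit subspaces ${\cal V}$: replace $T$ by $P_{\cal V}TP_{\cal V}+I-P_{\cal V}$ and $A$ by $AP_{\cal V}$.

A representation of a quiver assigns a finite-dimensional complex space to each vertex and a linear map to each arrow. A homomorphism is a family of linear maps, one at each vertex, that intertwines the arrows. The Tits form of a graph or quiver is $q(d)=\sum_vd_v^2-\sum_{{\rm edges}\ vw}d_vd_w$.

\begin{lemma}\label{quiv}
The following hold.
\begin{enumerate}
\item[{\rm(a)}] {\rm\cite{Ga,DR}} The Tits form of a union of Dynkin diagrams is positive definite. Hence there are finitely many nonnegative integer vectors with $q(d)=1$, the positive roots.
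\item[{\rm(b)}] {\rm\cite{Ka}} For a quiver without loops, the dimension vector of an indecomposable representation satisfies $q(d)\leq1$. If $q(d)=1$, there is at most one indecomposable of dimension $d$, up to isomorphism.
\item[{\rm(c)}] {\rm\cite{DR}} A tree that is not a Dynkin diagram contains an extended Dynkin tree $\widetilde{\sf D}_n$, $\widetilde{\sf E}_6$, $\widetilde{\sf E}_7$ or $\widetilde{\sf E}_8$. Such a tree has a least positive integer vector $\delta$ for which $2\delta_v$ is the sum of $\delta$ over the neighbours of $v$. For every orientation, there are two representations of dimension $\delta$ with no nonzero homomorphism between them.
\end{enumerate}
\end{lemma}

In $\widetilde{\sf D}_n$, the vector $\delta$ is $1$ at the four leaves and $2$ on the remaining path, which we call the {\it spine}. In $\widetilde{\sf E}_n$, it is largest at the branch vertex and strictly decreases along the three arms.

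\begin{lemma}\label{KS}
Let ${\cal M}$ be a finite list of pairwise non-isomorphic indecomposable representations, and let $N$ be a direct sum of copies of its members. For $M\in{\cal M}$, let ${\cal R}_M\subseteq\Hom(M,N)$ be spanned by the compositions $M\to M'\to N$ in which $M'\in{\cal M}$ and the first map is not an isomorphism. If ${\cal E}_M$ is any complement of ${\cal R}_M$, then the evaluation map $\bigoplus_M{\cal E}_M\otimes M\to N$ is an isomorphism.
\end{lemma}

\begin{proof}
Write $N=\bigoplus_M\C^{n_M}\otimes M$. Each ${\rm End}(M)$ is local with residue field $\C$, so $\Hom(M,N)/{\cal R}_M\cong\C^{n_M}$. In the corresponding bases of the ${\cal E}_M$, evaluation is the identity plus an element of the Jacobson radical of ${\rm End}(N)$. It is therefore invertible.
\end{proof}

\begin{lemma}[Amitsur; see {\cite[\S3.2]{Ro}}]\label{am}
The algebra generated by finitely many $k\times k$ matrices with independent indeterminate entries $\xi$ is contained in a division subring of $\C(\xi)^{k\times k}$.
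\end{lemma}

Finally, general unknowns can be replaced by Hermitian ones. For each $Y_k$, introduce $X=\left[\begin{smallmatrix}X'&Y_k\\Y_k^*&X''\end{smallmatrix}\right]$ and make the replacement
\begin{equation}\label{herm}
A_s^*Y_kB_s+B_s^*Y_k^*A_s\ \longmapsto\ [\,A_s^*,\,B_s^*\,]\,X\begin{bmatrix}A_s\\B_s\end{bmatrix}.
\end{equation}
Add the two inequalities $-X'\succcurlyeq0$ and $-X''\succcurlyeq0$, indexed by $k'$ and $k''$. Any solution remains a solution when $X'$ and $X''$ are replaced by zero, so the new system is equivalent to the old one. We call its type the {\it Hermitian version} of the original type. It has the same graph. In Sections 3 and 4 all unknowns are Hermitian.

\section{Solvability of systems on forests}

An unknown is {\it definite} if all its terms have the same sign, and {\it indefinite} otherwise. Suppose that $\Gamma$ is a forest. Then the terms of an indefinite unknown $X_j$ lie in distinct inequalities, and one of them has a sign different from all the others. Call the inequality containing that term the {\it head} of $X_j$, and call the other inequalities containing $X_j$ its {\it tails}. The head is forced unless $X_j$ has just two terms, in which case we may choose it.

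Direct all edges from tails to heads, and write $A_{ji}$ for the coefficient of $X_j$ in the inequality $i$. After changing the signs of some unknowns, head terms and definite terms are positive. A choice of heads is {\it admissible} if no inequality is the head of two unknowns.

\begin{lemma}\label{adm}
A union of Dynkin diagrams has an admissible choice of heads.
\end{lemma}

\begin{proof}
Call an edge {\it single} if its unknown has just two terms. A vertex that is a forced head twice has degree at least four. Two forced heads joined by a path of single edges both have degree at least three. Neither situation occurs in a Dynkin diagram. Root each component of the graph of single edges at its forced head, or anywhere if it has none, and direct its edges away from the root.
\end{proof}

Fix an admissible choice of heads on a forest. A {\it source} is an inequality $g$ that is not a head. Let $D(g)$ be the set of vertices reachable from $g$ by directed paths, including $g$. If the head of an unknown lies in $D(g)$, then exactly one of its tails does. Otherwise none of its tails does.

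Let ${\cal K}_g$ be the space of tuples of vectors $x=(x_i)$ such that
\begin{enumerate}
\item[--] $x_i=0$ for $i\notin D(g)$;
\item[--] $A_{jh}x_h=A_{jc}x_c$ whenever the head $h$ and a tail $c$ of $X_j$ lie in $D(g)$;
\item[--] $A_tx_{i(t)}=0$ for every term $t$ of a definite unknown.
\end{enumerate}
Put $C={\rm diag}(C_1,\dots,C_m)$. The terms containing unknowns cancel on ${\cal K}_g$, so
\begin{equation}\label{cancel}
\sum_ix_i^*\Phi_i(X)x_i=x^*Cx\qquad\mbox{for all }x\in{\cal K}_g\mbox{ and all }X.
\end{equation}

\begin{lemma}\label{strict}
Let ${\cal V}_i$ be explicit subspaces. If $C\succ0$ on ${\cal K}_g\cap\bigoplus_i{\cal V}_i$ for every source $g$, then closed formulas give an $X$ such that $\Phi_i(X)\succ0$ on ${\cal V}_i$ for every $i$.
\end{lemma}

\begin{proof}
First assume that there are no definite unknowns, and use induction on the number of unknowns. If there are none, every inequality is a source and there is nothing to prove. Otherwise, following directed edges leads to a head $h$ that is not a tail. By admissibility, $\Phi_h$ contains only one unknown $X_j$.

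For each tail $c$ of $X_j$, write $\Phi_c=\Psi_c-A_{jc}^*X_jA_{jc}$. Replace the requirement on $\Phi_c$ by
$$
{\rm diag}(C_h,\Psi_c)\succ0\quad\mbox{on}\quad\{(x,y)\in{\cal V}_h\oplus{\cal V}_c:A_{jh}x=A_{jc}y\},
$$
and delete $h$ and $X_j$. The new system has the same sources. If $h\in D(g)$, merge the coordinate $x_h$ with that of the unique tail of $X_j$ in $D(g)$. This identifies the old and new spaces in the hypothesis, together with their forms. If $h\notin D(g)$, they are unchanged. Induction solves the new system, and Lemma \ref{one} then gives $X_j$.

In general, let $B_i$ be the stack of the coefficients of the $\nu_i$ definite terms in $\Phi_i$. Solve the system without these terms on the spaces ${\cal V}_i\cap\N(B_i)$. Lemma \ref{schur}(b) gives $R_i\succcurlyeq0$ such that adding $B_i^*R_iB_i$ makes the $i$th expression positive definite on ${\cal V}_i$. If $R_{tt}$ are the diagonal blocks of $R_i$, then $R_i\preccurlyeq\nu_i\,{\rm diag}(R_{tt})$. It thus suffices to take $X_j=\sum_{j(t)=j}\nu_{i(t)}R_{tt}$ for each definite unknown.
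\end{proof}

Define the explicit subspaces
$$
{\cal K}_g^0={\cal K}_g\cap\N(P_{{\cal K}_g}CP_{{\cal K}_g}),\qquad
N_i=\sum_g\{x_i:x\in{\cal K}_g^0\},\qquad
U_j=\sum_{j(t)=j}A_tN_{i(t)}.
$$
The definition of ${\cal K}_g$ shows that $U_j=0$ for a definite unknown, and that
\begin{equation}\label{full}
U_j=A_{jh}N_h=\sum_{{\rm tails}\ c}A_{jc}N_c
\end{equation}
for an indefinite unknown with head $h$.

\begin{theorem}\label{forest}
Let $\Gamma$ be a forest with an admissible choice of heads. The system is solvable if and only if
\begin{equation}\label{psd}
P_{{\cal K}_g}CP_{{\cal K}_g}\succcurlyeq0\quad\mbox{for every source }g,
\end{equation}
and the linear equations
\begin{equation}\label{lin}
\Phi_i(X)P_{N_i}=0,\qquad i=1,\dots,m,
\end{equation}
have a Hermitian solution $X^0$. In this case every solution of the system satisfies {\rm(\ref{lin})}, and closed formulas in the coefficients and $X^0$ give a solution $\widehat X$ with $\N(\Phi_i(\widehat X))=N_i$ for all $i$.
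\end{theorem}

\begin{proof}
Let $X$ be a solution. Then (\ref{cancel}) gives (\ref{psd}). For $x\in{\cal K}_g^0$, it also gives $x_i^*\Phi_i(X)x_i=0$, and hence $\Phi_i(X)x_i=0$. This proves (\ref{lin}).

Conversely, assume (\ref{psd}) and (\ref{lin}). Consider the system of the same type with data
$$
\bar C_i=\Phi_i(X^0),\qquad\bar A_t=(I-P_{U_{j(t)}})A_t,
$$
and let $\bar{\cal K}_g$ be its spaces. We verify the hypothesis of Lemma \ref{strict} with ${\cal V}_i=N_i^\perp$.

Let $\bar x\in\bar{\cal K}_g$, with $\bar x_i\in N_i^\perp$ for all $i$. We construct $x\in{\cal K}_g$ with $x_i-\bar x_i\in N_i$. Put $x_g=\bar x_g$ and $x_i=0$ outside $D(g)$, and proceed outwards from $g$. Suppose that $x_c$ has been chosen at a tail of $X_j$, and that $h$ is the head. Then $A_{jc}x_c-A_{jh}\bar x_h\in U_j$. By (\ref{full}), adding an element of $N_h$ to $\bar x_h$ gives $x_h$ with $A_{jh}x_h=A_{jc}x_c$. Each $h$ is treated once, by admissibility. The conditions for definite terms also hold, since their spaces $U_j$ are zero.

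Since $\bar C_iN_i=0$, equations (\ref{cancel}) and (\ref{psd}) give
$$
\sum_i\bar x_i^*\bar C_i\bar x_i=\sum_ix_i^*\bar C_ix_i=x^*Cx\geq0.
$$
If equality holds, then $x\in{\cal K}_g^0$. Hence $x_i\in N_i$ for all $i$, and $\bar x=0$. The hypothesis is verified.

Let $\bar X$ be given by Lemma \ref{strict}, and put $\widehat X_j=X_j^0+(I-P_{U_j})\bar X_j(I-P_{U_j})$. Then $\Phi_i(\widehat X)$ annihilates $N_i$ and is positive definite on $N_i^\perp$.
\end{proof}

\section{Solutions of systems of Dynkin type and their properties}

Let ${\cal Q}$ be the quiver whose vertices are the inequalities and the indefinite unknowns, with an arrow $i(t)\to j(t)$ for each term $t$ of an indefinite unknown. A representation $M$ of ${\cal Q}$ consists of dimensions $d_i,e_j$ and matrices $M_t\in\C^{e_{j(t)}\times d_{i(t)}}$. A homomorphism $M\to M'$ is a tuple $(F_i,G_j)$ with $M_t'F_{i(t)}=G_{j(t)}M_t$.

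Call $M$ {\it full} if, for each $j$ and each sign, the row block matrix of the $M_t$ with that unknown and that sign has rank $e_j$. Direct summands of full representations are full. By (\ref{full}), the maps $A_t:N_{i(t)}\to U_{j(t)}$ form a full representation, which we denote by $N$.

For the rest of this section, $\Gamma$ is a union of Dynkin diagrams with an admissible choice of heads. The quiver ${\cal Q}$ itself need not be of Dynkin type. Nevertheless, its full representations are controlled by $\Gamma$.

\begin{lemma}\label{roots}
If $M$ is full and indecomposable, then $d=(d_i)$ is a positive root of $\Gamma$, and $d$ determines $M$ up to isomorphism.
\end{lemma}

\begin{proof}
Let $h(j)$ be the head of $X_j$, and let $s_j$ be the sum of the $d_c$ over its tails. Fullness gives $e_j\leq d_{h(j)}$ and $e_j\leq s_j$; in particular $d\neq0$. The two Tits forms are related by
\begin{align*}
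q_{\cal Q}(d,e)&=\sum_id_i^2+\sum_j\big(e_j^2-e_jd_{h(j)}-e_js_j\big)\\
&=q_\Gamma(d)+\sum_j(d_{h(j)}-e_j)(s_j-e_j).
\end{align*}
By Lemma \ref{quiv}(a) and (b), $q_\Gamma(d)\geq1\geq q_{\cal Q}(d,e)$. Thus both forms equal $1$, and $e_j=\min\{d_{h(j)},s_j\}$. Uniqueness follows from Lemma \ref{quiv}(b).
\end{proof}

Fix numerical matrices for a list ${\cal M}$ of all full indecomposables. This finite list depends only on the type. For $M\in{\cal M}$, regard $\Hom(M,N)$ as the explicit space of matrix tuples $(F_i,G_j)$ satisfying
$$
\R(F_i)\subseteq N_i,\qquad\R(G_j)\subseteq U_j,\qquad A_tF_{i(t)}=G_{j(t)}M_t.
$$
For tuples $(V_j)$, where $V_j$ has $e_j$ columns and as many rows as $X_j$, define the explicit map
$$
\Lambda_M(V)=\Big(\sum_{i(t)=i}\ve_tA_t^*V_{j(t)}M_t\Big)_i.
$$
The sum runs over terms of indefinite unknowns. Definite terms do not contribute to (\ref{lin}).

\begin{lemma}\label{eq}
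Keep the subspaces $N_i$ fixed, and replace the constants $C_i$ in {\rm(\ref{lin})} by any Hermitian matrices $C_i'$. The resulting equations have a Hermitian solution if and only if
\begin{equation}\label{range}
(C_i'F_i)_i\in\R(\Lambda_M)\quad\mbox{for all }M\in{\cal M}\mbox{ and }(F,G)\in\Hom(M,N).
\end{equation}
In this case a closed formula $\Theta(C')$ gives a Hermitian solution, and $\Theta(C')=0$ if all $C_i'N_i=0$.
\end{lemma}

\begin{proof}
If $X$ is a solution, then $(C_i'F_i)_i=-\Lambda_M((X_jG_j)_j)$, so (\ref{range}) is necessary.

Assume (\ref{range}), and put $V(F)=-\Lambda_M^\dag(C_i'F_i)_i$. The spaces ${\cal R}_M$ of Lemma \ref{KS} are explicit, because the non-isomorphisms between members of ${\cal M}$ form fixed finite-dimensional spaces. Let ${\cal E}_M$ be the orthogonal complement of ${\cal R}_M$ in $\Hom(M,N)$. For each $j$, define two explicit maps on $\bigoplus_M{\cal E}_M\otimes\C^{e_j}$ by
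$$
{\cal G}_j:(F,G)\otimes z\mapsto G_jz,\qquad{\cal S}_j:(F,G)\otimes z\mapsto V_j(F)z,
$$
and extend them by zero on the orthogonal complement. By Lemma \ref{KS}, ${\cal G}_j$ maps this direct sum bijectively onto $U_j$. Hence $Z_j={\cal S}_j{\cal G}_j^\dag$ satisfies $Z_j=Z_jP_{U_j}$, and $Z_jG_j=V_j(F)$ for $(F,G)\in{\cal E}_M$. It follows that
$$
\Big(C_i'+\sum_{i(t)=i}\ve_tA_t^*Z_{j(t)}A_t\Big)F_i=0.
$$
The ranges of these $F_i$ span $N_i$, again by Lemma \ref{KS}. So $Z$ solves the equations, although it need not be Hermitian.

Put $D_j=P_{U_j}Z_j-(P_{U_j}Z_j)^*$. Since $C_i'$ is Hermitian,
$$
\sum_{i(t)=i}\ve_t(A_ty)^*D_{j(t)}(A_tx)=0\qquad\mbox{for }x,y\in N_i.
$$
Apply this at the heads, in the reverse order of the directed edges. At the head $h$ of $X_j$, every other indefinite unknown has $h$ as a tail, so its matrix $D$ is already known to vanish. Since $A_{jh}N_h=U_j$, we obtain $D_j=0$. Therefore
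$$
\Theta_j(C')=Z_j+Z_j^*-P_{U_j}Z_j
$$
is Hermitian and agrees with $Z_j$ on $U_j$. Take $\Theta_j=0$ for definite unknowns. The last assertion is clear from the formula for $V(F)$.
\end{proof}

\begin{theorem}\label{dyn}
Let all unknowns be Hermitian, and let $\Gamma$ be a union of Dynkin diagrams. Then the following hold.
\begin{enumerate}
\item[{\rm(a)}] The system is solvable if and only if {\rm(\ref{psd})} holds and {\rm(\ref{range})} holds with $C'=C$. These are one semi-definiteness condition for each source and at most one range inclusion for each positive root of $\Gamma$, all between closed formulas.
\item[{\rm(b)}] If the system is solvable, closed formulas give a solution $\widehat X$ that maximizes all the ranks $r(\Phi_i)$ over the solution set. The maximal rank of $\Phi_i$ is $\dim N_i^\perp$.
\item[{\rm(c)}] If the system is solvable, its general solution is
$$
X=\widehat X+\frac{H}{\max\{1,\theta\}},\qquad H=W+\Theta(L(W)).
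$$
Here $W$ is an arbitrary tuple of Hermitian matrices, $L_i(W)=\Phi_i(W)-C_i$, and $\theta$ is the largest eigenvalue of the matrices $-\Phi_i(\widehat X)^\dag L_i(H)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Theorem \ref{forest} and Lemma \ref{eq}, with $X^0=\Theta(C)$.

For (c), the equations with constants $L_i(W)$ have the solution $-W$. Lemma \ref{eq} therefore gives $L_i(H)N_i=0$. As $\Phi_i(\widehat X)\succ0$ on $N_i^\perp$, the choice of $\theta$ makes $X$ a solution. Conversely, given a solution $X$, take $W=X-\widehat X$. Then $L_i(W)N_i=0$, so $H=W$ and $\theta\leq1$.
\end{proof}

With (\ref{herm}), this proves (a)$\Rightarrow$(b) in Theorem \ref{main}. For (b)$\Rightarrow$(c), substitute the formulas into the $\Phi_i$, taking Hermitian parts for the $X_j$, and read off the inertias. The implication (c)$\Rightarrow$(d) is trivial.

We illustrate the criterion with the pair of inequalities proposed in \cite{Ti}.

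\begin{corollary}
The inequalities $C_1+A_1^*XA_1\succcurlyeq0$ and $C_2-A_2^*XA_2\succcurlyeq0$ have a common Hermitian solution if and only if each is solvable and $x^*C_1x+y^*C_2y\geq0$ whenever $A_1x=A_2y$.
\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency, $\Gamma={\sf A}_2$, there is one space ${\cal K}=\{(x,y):A_1x=A_2y\}$, and (\ref{psd}) is assumed.

The root $(1,0)$ requires $C_1x=0$ for $x\in N_1\cap\N(A_1)$. Choose $(x,y)\in{\cal K}^0$. Pairing it with $(x,0)\in{\cal K}$ gives $x^*C_1x=0$. Solvability of the first inequality then gives $C_1x=0$. The root $(0,1)$ is symmetric.

The root $(1,1)$ requires $(C_1x,C_2y)\perp{\cal K}$ for $(x,y)\in{\cal K}\cap(N_1\oplus N_2)$. Such a vector is an element of ${\cal K}^0$ plus a vector $(0,y')$ with $y'\in N_2\cap\N(A_2)$, so this condition also holds.
\end{proof}

\section{The inertias of formulas near pairs with a common eigenvalue}

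Let ${\cal H}_n$ be the real space of pairs $p=(S,T)$ of Hermitian matrices of order $n$, normed by the larger spectral norm. In this section a {\it formula} is an extended formula in $S$ and $T$, all sizes being fixed multiples of $n$. It satisfies $f(p\otimes I_k)=f(p)\otimes I_k$. Since $A^\dag=A^*\varphi(AA^*)$ with $\varphi(x)=1/x$ and $\varphi(0)=0$, generalized inverses need no separate treatment.

Call $(S,T)$ {\it resonant} if some number is a simple eigenvalue of both $S$ and $T$, and the two corresponding eigenvectors are not orthogonal.

\begin{theorem}\label{blind}
For any finitely many Hermitian formulas, there are an order $n$ and a resonant pair in ${\cal H}_n$ near which all these formulas have constant inertia.
\end{theorem}

We need two notions. Fix $p\in{\cal H}_n$ and a basis $b_1,\dots,b_\nu$ of ${\cal H}_n$. Every $H\in{\cal H}_{nk}$ has the form $\sum b_\alpha\otimes H_\alpha$ with $H_\alpha\in\C^k_{\rm H}$. The norms $\|H\|$ and $\max\|H_\alpha\|$ are equivalent, with constants independent of $k$.

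A formula $f$ is {\it analytic at $p$} if there are $c,\eta>0$ and matrices $f_w$, indexed by the words in $\nu$ letters, such that $\|f_w\|\leq c^{|w|+1}$ and
\begin{equation}\label{series}
f(p\otimes I_k+H)=\sum_wf_w\otimes w(H_1,\dots,H_\nu)\quad\mbox{for all }k\mbox{ and }\|H\|<\eta.
\end{equation}
After decreasing $\eta$, the series converges absolutely, and $f$ is Lipschitz on these balls with a constant independent of $k$.

A Hermitian formula $g$ is {\it stable at $p$} if there is $\eta>0$ such that
$$
r\big(g(p\otimes I_k+H)\big)=k\,r(g(p))\quad\mbox{for all }k\mbox{ and }\|H\|<\eta.
$$
It is then also stable at every point of these balls.

\begin{lemma}\label{ana}
Suppose that every Hermitian subformula of $f$ to which a function $\varphi$ is applied is stable at $p$. Then $f$ is analytic at $p$.
\end{lemma}

\begin{proof}
Algebraic operations preserve (\ref{series}). It remains to treat $\varphi(g)$ when $g$ is analytic and stable at $p$. For small $H$, uniformly in $k$, the eigenvalues of $g(p\otimes I_k+H)$ are close to those of $g(p)$. By stability, those close to zero are equal to zero. Therefore
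$$
\varphi(g)=\frac1{2\pi{\rm i}}\oint\widetilde\varphi(z)(zI-g)^{-1}\,dz,
$$
where the integral is over fixed small circles about the eigenvalues of $g(p)$. Here $\widetilde\varphi$ is the holomorphic extension of $\varphi$ near each nonzero eigenvalue, and is the constant $\varphi(0)$ near zero. Expanding the resolvent in a Neumann series gives (\ref{series}).
\end{proof}

\begin{lemma}\label{move}
Let the Hermitian formula $g$ be analytic at a resonant pair $p$. For some $k$, there are resonant pairs arbitrarily close to $p\otimes I_k$ at which $g$ is stable.
\end{lemma}

\begin{proof}
Let $\rho_k$ be the largest rank of $g$ on the ball in (\ref{series}). We first show that $k$ divides $\rho_k$. Substitute $H_\alpha=\tau\Xi_\alpha$ in the series, where the $\Xi_\alpha$ have indeterminate entries $\xi$ and $\tau$ is a further indeterminate. Hermitian matrices are Zariski dense in $\C^{k\times k}$. Comparing Taylor series of minors therefore shows that $\rho_k$ is the rank of the resulting matrix over the field $\C(\xi)((\tau))$. Its $k\times k$ blocks lie in the division ring ${\cal D}((\tau))$, where ${\cal D}$ is given by Lemma \ref{am}. Block Gaussian elimination proves the divisibility.

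The bounded integers $\rho_k/k$ thus attain a maximum $\rho$, say at $k_0$. Suppose that $p'$ lies in the ball about $p\otimes I_k$ and that $r(g(p'))=k\rho$. Near $p'\otimes I_l$, the rank is at most $kl\rho$ by maximality. It is at least $kl\rho$, on a ball of radius independent of $l$, by the Lipschitz bound. So $g$ is stable at $p'$. We must find resonant pairs with this rank.

Choose $H^0\in{\cal H}_{nk_0}$ and a minor of order $k_0\rho$ of $g(p\otimes I_{k_0}+\tau H^0)$ that is not identically zero in $\tau$. Let $\omega$ be its order of vanishing at $\tau=0$. Take $k=k_0l$, with $l$ so large that $k^2>\omega l$. Repeating each chosen row and column $l$ times defines a minor $\Delta(H)$ of $g(p\otimes I_k+H)$, of order $k\rho$. On $H=\tau H^0\otimes I_l$ it is the $l$th power of the original minor. Hence the lowest nonzero homogeneous part $\Delta_0$ of $\Delta$ has degree at most $\omega l<k^2$.

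Suppose that $\Delta(H)=0$ for all small $H$ such that $p\otimes I_k+H$ is resonant. Write $p=(S,T)$, and let $u,v$ be unit eigenvectors of $S,T$ for their common simple eigenvalue $\lambda$, with $v^*u\neq0$. For $H=(H',H'')$, let $(\alpha_a,y_a)$ and $(\beta_b,z_b)$ be the eigenpairs of the $k\times k$ matrices
$$
(u\otimes I_k)^*H'(u\otimes I_k),\qquad(v\otimes I_k)^*H''(v\otimes I_k).
$$
These two matrices can be prescribed arbitrarily. So, for $H$ in a nonempty open set, the $k^2$ numbers $\beta_b-\alpha_a$ are distinct and all $z_b^*y_a$ are nonzero.

Fix such an $H$. By first-order perturbation theory \cite[Chapter II]{Kt}, for small $\tau\neq0$ the matrix $S\otimes I_k+\tau H'$ has simple eigenvalues $\lambda+\tau\alpha_a+o(\tau)$, with eigenvectors tending to $u\otimes y_a$. The same holds for $T\otimes I_k+\tau H''$, with $\beta_b$ and $v\otimes z_b$. For each $a,b$, there is therefore $\sigma(\tau)\to\beta_b-\alpha_a$ such that
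$$
p\otimes I_k+\tau\big(H'+\sigma(\tau)I,\ H''\big)
$$
is resonant. Letting $\tau\to0$ gives $\Delta_0(H'+(\beta_b-\alpha_a)I,H'')=0$. The polynomial $\sigma\mapsto\Delta_0(H'+\sigma I,H'')$ has degree less than $k^2$ and has $k^2$ roots, so it is zero. Thus $\Delta_0$ vanishes on a nonempty open set, a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem \ref{blind}.}
List the given formulas and all their Hermitian subformulas to which a function is applied as $g_1,\dots,g_s$, with subformulas first. Start at the resonant pair $(0,0)\in{\cal H}_1$. Suppose that $g_1,\dots,g_{l-1}$ are stable at a resonant pair $p$. By Lemma \ref{ana}, $g_l$ is analytic at $p$. Lemma \ref{move} gives a resonant pair at which $g_l$ is stable, close enough to some $p\otimes I_k$ that the earlier formulas remain stable.

After $s$ steps, all the $g_l$ are stable, and hence analytic, at one resonant pair. Near that pair they are continuous and have constant rank. Their inertias are therefore constant.\qquad$\Box$

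\section{Systems that are not of Dynkin type}

Deleting terms, unknowns or inequalities gives a {\it special case} of a type, obtained by taking zero coefficients. So does splitting an inequality into several and distributing its terms among them, which is achieved by block diagonal coefficients. Statement (d) of Theorem \ref{main} passes to special cases.

\begin{lemma}\label{fam}
Suppose that $\Gamma$ is not a union of Dynkin diagrams. Then the type has a special case whose Hermitian version has only indefinite unknowns and admits full representations $M(\lambda)$ of ${\cal Q}$ as follows. They have fixed positive dimensions, depend analytically on $\lambda$ in an open interval, and satisfy these conditions.
\begin{enumerate}
\item[{\rm(F1)}] For each $\lambda$ there are $Z_i\succ0$ with $\sum_{j(t)=j}\ve_tM_t(\lambda)Z_{i(t)}M_t(\lambda)^*=0$ for every $j$.
\item[{\rm(F2)}] $\Hom(M(\mu),M(\lambda))=0$ for some $\lambda,\mu$.
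\item[{\rm(F3)}] For each unknown arising from a general unknown, the row block matrices of its positive and of its negative terms are both square, and hence nonsingular.
\end{enumerate}
\end{lemma}

\begin{proof}
Homomorphisms are the solutions of a linear system with analytic coefficients. Thus (F2), once known, holds for all $(\lambda,\mu)$ outside the zero set of a nonzero analytic function. In particular it survives shrinking the interval.

{\it Case 1. Some Hermitian unknown has two terms of each sign, or some general unknown has two terms.}
Keep only this unknown, with two terms of each sign in the Hermitian version. By splitting, put these terms in four different inequalities. For $\lambda>0$, assign the first two of the vectors
\begin{equation}\label{four}
M_1=\begin{bmatrix}1\\0\end{bmatrix},\quad M_2=\begin{bmatrix}0\\1\end{bmatrix},\quad M_3=\begin{bmatrix}1\\1\end{bmatrix},\quad M_4=\begin{bmatrix}1\\-\lambda\end{bmatrix}
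\end{equation}
to the positive terms, and the last two to the negative terms. Then (F3) holds, and (F1) follows from
\begin{equation}\label{bal}
(1+\lambda)M_1M_1^*+(\lambda+\lambda^2)M_2M_2^*=\lambda M_3M_3^*+M_4M_4^*.
\end{equation}
A linear map preserving the first three lines is scalar. The fourth line then gives (F2) for $\lambda\neq\mu$.

{\it Case 2. After the general unknowns are deleted, the underlying graph of ${\cal Q}$ has a cycle, possibly a double edge.}
Keep the component containing the cycle, and take all dimensions equal to $1$. Put $M_t=\nu_t^{-1/2}$, where $\nu_t$ is the number of terms with the same unknown and sign as $t$. Multiply one $M_t$ on the cycle by $e^{{\rm i}\lambda}$. Then (F1) holds with $Z_i=1$. The other arrows still form a connected graph, so all components of a homomorphism are equal. The chosen arrow gives (F2) when $e^{{\rm i}\lambda}\neq e^{{\rm i}\mu}$. Condition (F3) is vacuous.

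{\it Case 3. Neither previous case applies.}
In the Hermitian version, ${\cal Q}$ is now a forest and each indefinite unknown has just one term of some sign. Contracting the arrows of these terms gives $\Gamma$, which is therefore a forest. By Lemma \ref{quiv}(c), it contains an extended Dynkin tree $\Gamma_0$.

We can choose $\Gamma_0$ so that, for each general unknown, it contains either neither extra vertex, or both as a pair of leaves of a $\widetilde{\sf D}_n$. Indeed, suppose that a non-Dynkin component contains extra vertices $k',k''$, attached to a vertex $b$. Then $b$ has degree at least four, or the component has another branch vertex. In either case there is a $\widetilde{\sf D}_n$ with $k',k''$ at one end. At the other end, use the two extra vertices of another general unknown if such a pair is attached there.

Pass to the special case with graph $\Gamma_0$, deleting all unknowns that contribute no edge to it. There is one exceptional configuration: $\Gamma_0=\widetilde{\sf D}_n$, each pair of leaves is the set of tails of one unknown, and all edges of the spine are single. Here use (\ref{four}) for the four leaves and $I_2$ for all other terms. Condition (F1) holds with the matrix (\ref{bal}) at every spine vertex, and (F2) and (F3) hold as in Case 1.

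Otherwise, choose heads as follows. Direct each single edge whose ends have unequal values of $\delta$ towards the smaller value. On the spine of $\widetilde{\sf D}_n$, direct each maximal path of single edges away from its forced head, or away from any vertex if it has none. Two forced heads on such a path, or a vertex that is a forced head twice, occur only in the exceptional configuration. A vertex where $\delta$ is not maximal has degree at most two and exactly one neighbour with larger $\delta$. If it is a forced head, both its edges belong to the same unknown. The choice of heads is therefore admissible. It also satisfies
\begin{equation}\label{dim}
\delta_h\leq\sum_{{\rm tails}\ c}\delta_c
\end{equation}
for every unknown. For single edges this holds by construction. For forced heads it follows from Lemma \ref{quiv}(c) and the description of $\delta$ after it.

A representation of the directed tree $\Gamma_0$ of dimension $\delta$ gives one of ${\cal Q}$. Put $e_j=\delta_h$, use the identity for each head term, and use the matrix of the corresponding edge for each tail term. This construction preserves homomorphism spaces. By (\ref{dim}), fullness is a nonempty Zariski open condition. By Lemma \ref{quiv}(c), vanishing of $\Hom$ is a nonempty Zariski open condition on pairs. Hence there are full $M^0,M^1$ of this form with $\Hom(M^1,M^0)=0$. Take $M(\lambda)=M^0+\lambda(M^1-M^0)$, with $\lambda$ near zero. Then (F2) holds by the first paragraph.

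For (F1), put $Z_g=I$ at the sources, and define successively
$$
Z_h=\sum_{{\rm tails}\ c}M_{jc}(\lambda)Z_cM_{jc}(\lambda)^*,
$$
where $h$ is the head of $X_j$. Fullness makes $Z_h$ positive definite. Finally, a remaining general unknown has a head of dimension $2$ and two tails of dimension $1$, which gives (F3).
\end{proof}

\noindent{\bf Proof of (d)$\Rightarrow$(a) in Theorem \ref{main}.}
Suppose that (a) fails, and take the special case and the family of Lemma \ref{fam}. Shrink the interval so that, for each $j$, a fixed maximal minor of the row $[M_t(\lambda)]_{j(t)=j}$ does not vanish. There are then analytic matrices $K_t(\lambda)$ whose stack over $j(t)=j$ has a basis of the null space of that row as its columns. After an analytic change of parameter, the interval is ${\mathbb R}$.

For $(S,T)\in{\cal H}_n$, let $M_t(S)$ and $K_t(T)$ be the block matrices obtained by evaluating the entries at $S$ and $T$. Consider the Hermitian system with coefficients
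\begin{equation}\label{inst}
A_t^*=\begin{bmatrix}M_t(S)^*&0\\0&\ve_tK_t(T)\end{bmatrix},\qquad
C_i=\begin{bmatrix}0&-I_{d_in}\\-I_{d_in}&0\end{bmatrix}.
\end{equation}
They are extended formulas in $S$ and $T$. We claim that the system is solvable if and only if the equations
\begin{equation}\label{syl}
\sum_{i(t)=i}K_t(T)V_{j(t)}M_t(S)=I_{d_in}\qquad\mbox{for all }i
\end{equation}
are consistent.

If $V$ solves (\ref{syl}), then $X_j=\left[\begin{smallmatrix}0&V_j^*\\V_j&0\end{smallmatrix}\right]$ makes every $\Phi_i$ zero. Conversely, let $X$ solve the inequalities, and let $\Phi_i'$ be the upper left block of $\Phi_i$. Applying (F1) on the eigenspaces of $S$ gives positive definite matrices $\widetilde Z_i$ with $\sum_i{\rm tr}(\widetilde Z_i\Phi_i')=0$. Hence every $\Phi_i'$ is zero. Semi-definiteness forces the off-diagonal blocks to vanish as well, and this is (\ref{syl}).

Let $(\lambda_a,u_a)$ and $(\mu_b,v_b)$ be orthonormal eigenpairs of $S$ and $T$. Then (\ref{syl}) separates into the independent systems
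\begin{equation}\label{small}
\sum_{i(t)=i}K_t(\mu_b)V^{ba}_{j(t)}M_t(\lambda_a)=(v_b^*u_a)I_{d_i}\qquad\mbox{for all }i.
\end{equation}
Under the trace pairing, a tuple $(F_i)$ annihilates all possible left sides of (\ref{small}) exactly when
$$
\sum_{j(t)=j}M_t(\lambda_a)F_{i(t)}K_t(\mu_b)=0\qquad\mbox{for all }j.
$$
By the definition of $K_t$, this means that $M_t(\lambda_a)F_{i(t)}=G_{j(t)}M_t(\mu_b)$ for some $(G_j)$. In other words, $(F,G)$ is a homomorphism $M(\mu_b)\to M(\lambda_a)$. This has two consequences.

First, by (F2) and analyticity, an arbitrarily small change of the eigenvalues makes all these homomorphism spaces zero. So the system is solvable for a dense set of pairs in each ${\cal H}_n$. Second, if $(S,T)$ is resonant, then $\lambda_a=\mu_b$ and $v_b^*u_a\neq0$ for some $a,b$. The identity homomorphism shows that (\ref{small}) is inconsistent. So the system is unsolvable at every resonant pair.

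We next restore the general unknowns. Let $X$ arise from $Y_k$, and let $A_{k'},A_{k''}$ be its coefficients in the two extra inequalities. By (F3), $[M_{k'},M_{k''}]$ is nonsingular. The row of the positive terms is also nonsingular, so the stack of $K_{k'}$ and $K_{k''}$ is nonsingular. Thus $J=[A_{k'},A_{k''}]$ is nonsingular.

In terms of $\widetilde X=J^*XJ$, the extra inequalities read $\widetilde X_{11}\preccurlyeq C_{k'}$ and $\widetilde X_{22}\preccurlyeq C_{k''}$. All other terms of $\widetilde X$ are positive, so we may impose equality in both without changing solvability. What remains is the general unknown $Y_k=\widetilde X_{12}$. We have obtained an equivalent system of the original type whose coefficients are extended formulas in $S$ and $T$.

Suppose that (d) holds. Substituting these coefficients gives finitely many Hermitian formulas in $(S,T)$ whose inertias determine solvability on each ${\cal H}_n$. By Theorem \ref{blind}, their inertias are constant near some resonant pair. The system is unsolvable at that pair and solvable at pairs arbitrarily close to it. This contradiction completes the proof.\qquad$\Box$

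\section{Concluding remarks}

For systems of the form (\ref{sys}), the reach of ranks, inertias and generalized inverses is determined by one graph. In the Dynkin case, the non-strict problem consists of semi-definiteness conditions together with range inclusions indexed by positive roots. In every other case it contains linear equations that detect common eigenvalues of two matrices, and no fixed finite list of formulas can do this. For forests with an admissible choice of heads, Theorem \ref{forest} still reduces the system to linear equations, even when these have no closed-form solution.

Three questions are not settled here.
\begin{enumerate}
\item[(a)] The general solution in Theorem \ref{dyn}(c) contains one eigenvalue, which is not a closed formula. Can it be removed for every Dynkin type?
\item[(b)] We have assumed that the coefficients are unrelated. Relations among them, such as range inclusions, can make a non-Dynkin system solvable in closed form. Which relations do so?
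\item[(c)] Our constructions use finite dimensionality. What replaces Theorem \ref{dyn} for Hilbert space operators whose ranges are not closed?
\end{enumerate}

\end{document}
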